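# Step-Size Limits for Push-DIGing with Uncoordinated Step-Sizes When the Directed Graph Changes within an Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** One iteration of adapt-then-combine Push-DIGing needs two consecutive communication rounds, and the model of Lü and Li gives both rounds the same graph. We determine what this convention is worth. Consider $N$ agents with out-degree weights, constant uncoordinated step-sizes and $L$-smooth convex objectives, at least one of them strongly convex. Suppose that the first-round graphs and the second-round graphs each form a $B$-strongly connected sequence. Up to a factor $N^{O(B)}$, the worst-case threshold for the largest step-size is $(N!\,\lfloor N/2\rfloor!)^{-B}/L$. Below it, every positive step-size vector gives geometric convergence. Above it, every step-size vector diverges on some periodic network and scalar quadratic problem. When the two rounds share their graph, the threshold is $(N!)^{-B}/L$, to the same precision. A difference of one edge per iteration is enough to move the threshold from $N^{-(1+o(1))NB}/L$ to $N^{-(3/2+o(1))NB}/L$ as $N\to\infty$.

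**Keywords:** Distributed optimization, time-varying directed graphs, uncoordinated step-sizes, lower bounds, Nash inequality

## I. INTRODUCTION

Gradient tracking lets a network minimize a sum of private objectives at a geometric rate with constant step-sizes. On time-varying directed graphs, the step-sizes covered by the theory are extremely small. Lower bounds are needed to tell how much of this is due to the algorithm and how much to its analysis.

Nedić, Olshevsky and Shi [2] introduced Push-DIGing, building on the push-sum estimates of [5]. Uncoordinated step-sizes were treated for adapt-then-combine methods on fixed undirected graphs in [3], [4]. Lü and Li [1] brought these ideas together on time-varying directed graphs. The step-size bounds of [1], [2] have order $N^{-\Omega(N^2B^2)}$, and [1], [4] also require the step-sizes to be nearly equal. Later work removed the second restriction for a row-stochastic method on fixed graphs [6], and proved geometric rates for other methods on time-varying directed graphs [7]–[9].

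Less is known in the opposite direction. Liang et al. [10] bound the performance of Push-DIGing on a fixed graph by powers of the skewness of its equilibrium vector. Their lower bound, which covers a general class of methods, is logarithmic in the skewness. Exact worst-case rates of DIGing and Aug-DGM are given in [11], and [12] shows that stochastic Push-Pull can lose linear speedup on periodic networks. We know of no matching step-size bounds for Push-DIGing on time-varying directed graphs.

Our starting point is a feature of the recursion in [1]. Agents first exchange their estimates, then evaluate new gradients, and then exchange trackers that contain these gradients. The second exchange must wait for the first, yet both use the same mixing matrix. A time-varying network need not hold still between them. Put

$$M=(N!)^B,\qquad T=(\lfloor N/2\rfloor!)^B. \tag{1}$$

Under Assumptions 2.1–2.4 below, and up to factors $N^{O(B)}$, our contributions are as follows.

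(i) If the graph may change between the rounds, the worst-case threshold for the largest step-size is $1/(LMT)$. Both directions hold for every step-size vector, and the threshold does not involve the condition number.

(ii) If the rounds share their graph, as in [1], the threshold is $1/(LM)$. This is how far the step-size range of [1] can be enlarged.

(iii) If the two graphs of each iteration differ in at most one edge, divergence can already occur at $1/(LT^3)$. This has the same leading exponent as in (i).

The convergence proofs rest on a trade-off between slow mixing and small push-sum weights. It implies that the push-sum error after $t$ steps is at most $N^{O(B)}M/t^2$ times the initial $\ell_1$ error. To derive this decay we use the weighted variance identity of consensus theory [16] and Nash's argument, as developed for Markov chains in [14], [15]. The ladder graphs in our examples are periodic versions of known digraphs with factorially small stationary probabilities; see [13].

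Section II gives the model. Section III states the algorithm and the mixing estimates. Section IV contains the main results, and Section V constructs the divergent examples. Section VI concludes. Three proofs are deferred to the Appendix.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

*A. Notations*

Let $V=\{1,\dots,N\}$ with $N\ge2$. For $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^n$, write $\bar w=\frac1N\sum_iw_i$ and $|w|_1=\sum_i\|w_i\|$, where $\|\cdot\|$ is Euclidean. We call $w$ *centered* if $\bar w=0$. Matrices act on the agent index. The all-ones vector is $\mathbf 1$, and the coordinate vectors are $\mathbf e_i$.

We write $X\lesssim Y$ if $X\le N^{cB}Y$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. A term $O^*(Y)$ has $\ell_1$ norm, or induced $\ell_1$ norm, $\lesssim Y$. This notation absorbs polynomials in $N$ and $B$. Note that $T^2\le M\lesssim2^{NB}T^2$.

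*B. Problem formulation*

The agents minimize $f(x)=\frac1N\sum_if_i(x)$ over $\mathbb R^n$, and only agent $i$ knows $f_i$.

**Assumption 2.1:** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2:** Every $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, and $\bar\mu=\frac1N\sum_i\mu_i>0$.

The minimizer is denoted by $x^*$.

*C. Communication model*

Iteration $k$ uses a directed graph $G(k)$ in its first round and a directed graph $G'(k)$ in its second. A *window* is a set of times $\{lB,\dots,(l+1)B-1\}$.

**Assumption 2.3:** Over every window, the union of the graphs $G(k)$ is strongly connected, and so is the union of the graphs $G'(k)$.

**Assumption 2.4:** $A_{ij}(k)=1/(d_j^{\rm out}(k)+1)$ if $i=j$ or $j\to i$ is an edge of $G(k)$, and $A_{ij}(k)=0$ otherwise. The matrix $A'(k)$ is obtained from $G'(k)$ in the same way.

**Remark 2.1:** The model of [1] is the case $G'=G$. It would not suffice to assume joint connectivity of the interleaved sequence, since all first-round graphs could then be empty. For $B=1$, Assumption 2.3 says that the graph of every round is strongly connected.

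## III. OPTIMIZATION ALGORITHM

*A. The Push-DIGing algorithm*

Let $D=\operatorname{diag}(\alpha_1,\dots,\alpha_N)$ with all $\alpha_i>0$. Start from any $p(0)=x(0)$, with $s(0)=\mathbf 1$ and $y_i(0)=\nabla f_i(x_i(0))$, and iterate

$$\begin{aligned}
p(k+1)&=A(k)\big(p(k)-Dy(k)\big),\qquad s(k+1)=A(k)s(k),\\
x_i(k+1)&=p_i(k+1)/s_i(k+1),\\
y(k+1)&=A'(k)\big(y(k)+z(k+1)\big),
\end{aligned}\tag{2}$$

where $z_i(k+1)=\nabla f_i(x_i(k+1))-\nabla f_i(x_i(k))$.

Put $\Phi(t,k)=A(t-1)\cdots A(k)$ and $\Phi(k,k)=I$. Define $\Phi'$ likewise, and let $s'(k)=\Phi'(k,0)\mathbf 1$. At negative times we use complete graphs and unit weights. A vector at time $k$ is also measured by

$$|w|_2=\Big(\sum_i\frac{\|w_i\|^2}{s_i(k)}\Big)^{1/2},\qquad |w|_\infty=\max_i\frac{\|w_i\|}{s_i(k)}.$$

We have $|w|_1\le\sqrt N|w|_2\le N|w|_\infty$. By convexity, none of the three norms increases from $w$ at time $k$ to $A(k)w$ at time $k+1$.

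*B. Bounds on the weights*

Assumptions 2.3 and 2.4 hold throughout the rest of this section. Set $\varepsilon_j=N^{-B-1}(j!)^{-B}$ for $1\le j\le N$.

**Lemma 3.1:** (i) Let $1\le i\le j\le N$, and let $U\subseteq V$ have $N-j+1$ elements. For every $t$ there are a time $l\in[t-NB,t]$ and a set $U'$ of at least $N-i+1$ agents such that

$$\sum_{u\in U}\Phi(t,l)_{ua}\ge N^{-B}(i!/j!)^B\quad\text{for all }a\in U'.$$

(ii) If $t-k\ge NB$, then for each $j$, every column of $\Phi(t,k)$ has at least $j$ entries that are $\ge\varepsilon_j$. In particular, all weights satisfy $s_i(t)\gtrsim1/M$.

**Proof:** For $l\le t$, let $U_l$ consist of the agents $a$ for which the displayed sum is positive, and put $d_l=N-|U_l|+1$. The sets $U_l$ can only grow as $l$ decreases. At time $l$, an agent of $U_l$ has at least one recipient in $U_{l+1}$, possibly itself, and at most $d_{l+1}-1$ recipients outside. It therefore sends a share of at least $1/d_{l+1}$ into $U_{l+1}$. Hence the sum is at least $1/(d_{l+1}\cdots d_t)$ on $U_l$.

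Going back through a full window lowers $d_l$ unless it is already $1$. Take $l=B\lfloor t/B\rfloor-(j-i)B$. Then $d_l\le i$ and $d_{l+1}\cdots d_t\le N^B(j!/i!)^B$, which proves (i).

For (ii), let $U$ index the $N-j+1$ smallest entries of the column. By (i) with $i=1$, their sum is at least $N\varepsilon_j$. The largest of them is thus at least $\varepsilon_j$. ∎

*C. Supporting lemmas*

Let $q(k)\in\mathbb R^N$ be centered with $q(k+1)=A(k)q(k)$. Put $r_i(k)=q_i(k)/s_i(k)$ and $W(k)=|q(k)|_2^2$. Expanding the square gives, for $t\ge k$,

$$W(k)-W(t)=\sum_{i,j}\Phi(t,k)_{ij}\,s_j(k)\big(r_j(k)-r_i(t)\big)^2. \tag{3}$$

The next lemma is the trade-off. A bottleneck occupies agents, and too few then remain to make any weight very small.

**Lemma 3.2:** If $t\ge k+2NB$, then $s_v(t)\big(W(k)-W(t)\big)\gtrsim W(k)/M$ for every agent $v$.

**Proof:** Assume $W(k)>0$. Quantities without a time argument are taken at time $k$. Let $a$ have the largest weight, so that $s_a\ge1$. Since $\sum_js_j(r_j-r_a)^2\ge W(k)$, some $b\ne a$ satisfies $s_b(r_b-r_a)^2\ge W(k)/N$. The overlap

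$$\phi(l)=\sum_u\min\{\Phi(l,k)_{ua}s_a,\ \Phi(l,k)_{ub}s_b\}$$

is nondecreasing in $l$. With $\phi=\phi(t)$, identity (3) gives

$$W(k)-W(t)\ge\frac\phi2(r_a-r_b)^2\ge\frac{\phi}{2Ns_b}W(k).$$

It remains to show that $s_v(t)\phi/s_b\gtrsim1/M$.

Let $i$ be the number of indices $d$ with $\varepsilon_ds_a>\phi$, and let $j\le i$ be the number with $\varepsilon_ds_b>\phi$. If $j=0$, then $\phi/s_b\ge\varepsilon_1$, and Lemma 3.1(ii) finishes the proof.

Suppose $j\ge1$ and $l\in[t-NB,t]$. By Lemma 3.1(ii), the first argument of the minimum exceeds $\phi$ for at least $i$ agents, and the second does so for at least $j$ agents. These sets are disjoint because $\phi(l)\le\phi$. So $i+j\le N$, and at least $i+j$ agents have weight above $\phi$ at time $l$.

Lemma 3.1(i) with $U=\{v\}$ supplies such a time $l$ and a set $U'$ of at least $N-(i+j)+1$ agents, which must contain one of them. Hence

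$$s_v(t)\ge N^{-B}\big((i+j)!/N!\big)^B\phi.$$

By the choice of $i$ and $j$, we have $\phi\ge\varepsilon_{i+1}$ and $\phi/s_b\ge\varepsilon_{j+1}$. Therefore

$$s_v(t)\frac{\phi}{s_b}\gtrsim\frac1M\Big(\frac{(i+j)!}{i!\,j!}\Big)^B\ge\frac1M.\qquad∎$$

For $a,b\in\{1,2,\infty\}$, let $\chi_{ab}(d)$ be the least constant such that $|\Phi(k+d,k)q|_b\le\chi_{ab}(d)|q|_a$ for all centered $q$, all $k$ and $n$, and all admissible graph sequences.

**Lemma 3.3:** For $d\ge0$,

$$\chi_{12}(d),\ \chi_{2\infty}(d)\lesssim\frac{\sqrt M}{d+1},\qquad\chi_{1\infty}(d)\lesssim\frac{M}{(d+1)^2}. \tag{4}$$

Moreover, there is $\rho\in(0,1)$ with $1-\rho\gtrsim1/T$ such that the gains $[\chi]=\sum_{d\ge0}\rho^{-d}\chi(d)$ satisfy

$$[\chi_{11}]\lesssim T,\qquad[\chi_{12}],\ [\chi_{2\infty}]\lesssim\sqrt M,\qquad[\chi_{1\infty}]\lesssim M. \tag{5}$$

**Proof:** See the Appendix.

## IV. MAIN RESULTS

In this section $c$ is a sufficiently large absolute constant.

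**Theorem 4.1:** Let Assumptions 2.1–2.4 hold. Suppose that either

(a) $\alpha_{\max}L\le N^{-cB}/(MT)$, or

(b) $G'=G$ and $\alpha_{\max}L\le N^{-cB}/M$.

Then $\max_i\|x_i(k)-x^*\|=O(\lambda^k)$, where $\lambda=(1-\bar\mu\alpha_{\min}/2)^{1/2}$.

**Proof:** By rescaling we take $L=1$. Write $\alpha=\alpha_{\max}$. In both cases $\alpha\le(1-\rho)/4$. At each time define

$$q=p-s\bar p,\qquad e=y-s'\bar y,\qquad\omega=|q|_\infty=\max_i\|x_i-\bar p\|,$$

$$g=\nabla f(\bar p),\qquad F=f(\bar p)-f(x^*),\qquad\theta=\frac1N\sum_i\alpha_is_i'\in[\alpha_{\min},\alpha].$$

A superscript $+$ denotes the next time, and $\Delta=\bar p^+-\bar p$. Column stochasticity gives $\bar y=\frac1N\sum_i\nabla f_i(x_i)$, so $\|\bar y-g\|\le\omega$. Also $2\bar\mu F\le\|g\|^2\le2F$.

Let $C_kw=w-s(k)\bar w$ and $C_k'w=w-s'(k)\bar w$. These maps have norm at most $2$ in $|\cdot|_1$, and $C_k$ has norm at most $1$ in $|\cdot|_2$. From (2),

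$$Dy=Ds'\bar y+De,\qquad\Delta+\theta g=\theta(g-\bar y)-\frac1N\sum_i\alpha_ie_i, \tag{6}$$

$$q^+=A(k)(q-C_kDy),\qquad e^+=A'(k)(e+C_k'z^+), \tag{7}$$

$$|z^+|_1\le N\omega^++N\omega+|Dy|_1. \tag{8}$$

*Case (a).* Put $a=\theta\|g\|$ and $\epsilon=\alpha(\omega+|e|_1)$. By (6), $\|\Delta+\theta g\|\le\epsilon$ and $|Dy|_1\le N(a+\epsilon)$. Unrolling (7) and using (8) gives

$$\omega(t)\le\chi_{1\infty}(t)|q(0)|_1+2N\sum_{k<t}\chi_{1\infty}(t-k)\big(a(k)+\epsilon(k)\big),$$

$$|e(t)|_1\le\chi_{11}(t)|e(0)|_1+2N\sum_{k<t}\chi_{11}(t-k)\big(\omega(k+1)+\omega(k)+a(k)+\epsilon(k)\big).$$

Substitute the first inequality into the second. Gains multiply under convolution, so

$$\epsilon(t)\le\epsilon_0(t)+\sum_{k<t}\psi(t-k)\big(a(k)+\epsilon(k)\big)$$

for nonnegative sequences with $[\epsilon_0]<\infty$ and $[\psi]\lesssim\alpha MT$. For large $c$ we have $[\psi]\le1/5$. To account for the future error caused by past steps, define

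$$R(t)=\frac54\sum_{l\ge t}\rho^{t-l-1}\Big(\epsilon_0(l)+\sum_{k<t}\psi(l-k)\big(a(k)+\epsilon(k)\big)\Big).$$

Separating the term $l=t$ yields $R^+\le\rho R-\frac54\epsilon+\frac14(a+\epsilon)$, that is,

$$R^++\epsilon\le\rho R+a/4. \tag{9}$$

Let $\mathcal L=F+\|g\|R+R^2/2$. Smoothness gives $F^+\le F-(a-\epsilon)\|g\|+\|\Delta\|^2/2$ and $\|g^+\|\le\|g\|+\|\Delta\|$. Using $\|\Delta\|\le a+\epsilon$ and (9), we obtain

$$\begin{aligned}
\mathcal L^+&\le F-a\|g\|+\|g\|(R^++\epsilon)+\tfrac12(R^++\|\Delta\|)^2\\
&\le F-\big(\tfrac34-\tfrac{25}{32}\theta\big)\theta\|g\|^2+\rho\big(1+\tfrac54\theta\big)\|g\|R+\tfrac12\rho^2R^2\\
&\le(1-\bar\mu\theta)\mathcal L.
\end{aligned}$$

The last step uses $\theta\le\alpha\le(1-\rho)/4$ and $\bar\mu\le1$. Hence $\|\bar p-x^*\|$, $a$ and $R$ are $O(\lambda^k)$. By (9), so is $\omega\le\epsilon/\alpha$.

*Case (b).* Now $s'=s$, so the norm $|\cdot|_2$ serves both recursions in (7). Put $b=\sqrt\theta\|g\|$, $U=|Dy|_2$ and $E=\omega+|e|_2$. Since $\sum_i\alpha_i^2s_i\le N\alpha\theta$, equation (6) and the Cauchy–Schwarz inequality give

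$$U\le\sqrt{N\alpha}\,b+\sqrt N\alpha E,\qquad\|\Delta+\theta g\|\le\sqrt{\alpha\theta}\,E. \tag{10}$$

For a scalar sequence write $\|u\|_{(t)}^2=\sum_{k=0}^t\lambda^{-2k}u(k)^2$. Below, $C$ denotes finite quantities independent of $t$. As $\lambda\ge\rho$, Young's convolution inequality and (5), (7), (8) give

$$\|\omega\|_{(t)}\lesssim\sqrt M\|U\|_{(t)}+C,\qquad\big\||e|_2\big\|_{(t)}\lesssim\sqrt M\big(\|\omega\|_{(t)}+\|U\|_{(t)}\big)+C.$$

Thus $\|E\|_{(t)}\lesssim M\|U\|_{(t)}+C$. Insert the first part of (10) and use $\alpha M\le N^{-cB}$ to get

$$\sqrt\alpha\,\|E\|_{(t)}\le\tfrac14\|b\|_{(t)}+C. \tag{11}$$

Since $\theta\le1$, smoothness and (10) imply

$$F^+\le F-\frac\theta2\|g\|^2+\frac{\|\Delta+\theta g\|^2}{2\theta}\le\lambda^2F-\frac{b^2}4+\frac{\alpha E^2}2.$$

Multiply by $\lambda^{-2k}$, sum over $k\le t$, and apply (11). The result is $\lambda^{-2t}F(t+1)+\frac3{16}\|b\|_{(t)}^2\le C$. By (11), $\|E\|_{(t)}$ is bounded as well. Hence $\|\bar p-x^*\|$ and $\omega$ are $O(\lambda^k)$. ∎

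**Theorem 4.2:** Fix $N\ge2$, $B\ge1$, $L>0$ and any positive step-size vector. In each case below, there are periodic graph sequences and a scalar problem satisfying Assumptions 2.1–2.4 for which $x(k)$, started at $0$, is unbounded.

(a) $\alpha_{\max}L\ge N^{cB}/(MT)$.

(b) $\alpha_{\max}L\ge N^{cB}/T^3$. Here $G(k)$ and $G'(k)$ can be taken to differ in at most one edge for every $k$.

(c) $\alpha_{\max}L\ge N^{cB}/M$. Here one can take $G'=G$.

One objective is quadratic with second derivative $h\in(0,L]$, and the others are linear. In (a) and (c), $h\ge N^{-cB}L$.

**Proof:** See Section V.

**Corollary 4.3:** Let $\Gamma=MT$ for the general model and $\Gamma=M$ for the model with $G'=G$. Suppose $L/\mu\ge N^{cB+1}$, and define

$$\lambda^*=\inf_D\ \sup\ \limsup_{k\to\infty}\ \max_i\|x_i(k)-x^*\|^{1/k}.$$

The supremum is over the model's graph sequences, initial points and problems satisfying Assumptions 2.1–2.4 with $\bar\mu\ge\mu$. Then $1-\lambda^*\asymp\mu/(L\Gamma)$.

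**Proof:** Theorem 4.1 with all $\alpha_i=N^{-cB}/(L\Gamma)$ gives one direction. For the other, if $\alpha_{\max}L\ge N^{cB}/\Gamma$, the example of Theorem 4.2 has $\bar\mu=h/N\ge\mu$ and diverges. Otherwise take complete graphs, $f_i(x)=\mu x^2/2$ and $x(0)=\mathbf 1$. Then (2) is gradient descent with the average step-size, and its rate is at least $1-N^{cB}\mu/(L\Gamma)$. ∎

**Remark 4.1:** Theorem 4.1 of [1] requires $\|JR(k)\|<1$, where $J=\mathbf 1\mathbf 1^{\mathsf T}/N$ and $R(k)$ there denotes a row-stochastic matrix. This cannot hold, because $JR(k)\mathbf 1=\mathbf 1$. We have not used that theorem. Theorem 4.1(b) above establishes the geometric convergence intended there, with no restriction on $\alpha_{\max}/\alpha_{\min}$.

## V. DIVERGENT EXAMPLES

Relabel the agents so that $\alpha_1=\alpha=\alpha_{\max}$, and put $K=8N^6B^2$. Given $y^0\in\mathbb R^N$ and an agent $o$, take

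$$f_o(x)=y_o^0x+\tfrac h2x^2,\qquad f_i(x)=y_i^0x\quad(i\ne o),\qquad x(0)=0.$$

Then $y(0)=y^0$. With $q=p-s\bar p$ and $\xi_i(t)=h(x_i(t)-\bar p(0))$, recursion (2) becomes

$$\xi_i(t)=\frac h{s_i(t)}\Big[\Phi(t,0)q(0)-\sum_{k<t}\Phi(t,k)Dy(k)\Big]_i, \tag{12}$$

$$y(t)=\Phi'(t,0)y(0)+\sum_{k<t}\big(\xi_o(k+1)-\xi_o(k)\big)\Phi'(t,k)\mathbf e_o. \tag{13}$$

These formulas also hold with any later time as origin. If $x$ is bounded, then $y$ grows at most linearly by (13). It therefore suffices to make $y$ grow exponentially.

*A. Ladders*

The *ladder* on an ordered list $(i_1,\dots,i_m)$ has the edges $i_j\to i_l$, for all $l<j$, at all times. At multiples of $B$ it also has the edges $i_j\to i_{j+1}$, and is then strongly connected.

In an isolated ladder, every agent sends at least $1/N$ of its mass to $i_1$. Each step thus contracts centered vectors in $|\cdot|_1$ by $1-1/N$. In particular, the product over a window has a unique stationary probability vector.

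**Lemma 5.1:** Let a nonnegative vector evolve by out-degree weights from time $k_0$. Suppose that the graphs induce a ladder on $(i_1,\dots,i_m)$, that edges from outside enter it only at $i_1$, and that its total mass never exceeds $S$. Then the mass at $i_j$ is $\lesssim S(j!)^{-B}$ at all times $k\ge k_0+K$.

The bound holds for all $k\ge k_0$ if $i_2,\dots,i_m$ are initially empty. It also does so if $B$ divides $k_0$ and the ladder initially holds $S$ times its stationary vector.

**Proof:** Take $S=1$, let $w_l$ be the mass at $i_l$, and put $\nu_j=\sum_l\binom{l-1}{j-1}w_l\ge w_j$. Then $\nu_1\le1$. For $j\ge2$, inflow at $i_1$ does not affect $\nu_j$, and edges leaving the ladder can only reduce it. We use the identity

$$\frac1l\sum_{d\le l}\binom{d-1}{j-1}=\frac1j\binom{l-1}{j-1}.$$

With Pascal's rule, it gives $\nu_j^+\le(\nu_j+\nu_{j-1})/j$ at multiples of $B$, and $\nu_j^+\le\nu_j/j$ at other times. Over a window, $\nu_j$ therefore becomes at most $j^{-B}(\nu_j+\nu_{j-1})$. This recursion has the fixed point

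$$\nu_j^*=\prod_{l=2}^j(l^B-1)^{-1}\le j\,(j!)^{-B}.$$

The excess $\max_j(\nu_j-\nu_j^*)_+$ is at most $2^N$, and it shrinks by a factor of at least $2/3$ per window. It is below $1/M$ after $K/B-2$ windows. In the two special cases it is zero at the first multiple of $B$, and stays zero. Within a window, $\nu_j$ is at most the value of $\nu_j+\nu_{j-1}$ at the window's start. ∎

*B. Equal graphs in the two rounds*

**Lemma 5.2:** There is an absolute constant $c_0$ such that, if $\alpha LM\ge N^{c_0B}$, divergence occurs for a periodic sequence $G'=G$ and some $h\in[L/2,L]$.

**Proof:** Take $o=1$ and $y^0=\mathbf 1$. Let the period $Q$ be a multiple of $B$. Use a ladder on all agents, with agent $1$ last, for $Q-1$ steps, and then one complete graph. At time $Q$ we have $s=\mathbf 1$, $q=0$ and $y=\mathcal P(h)\mathbf 1$, where $\mathcal P(h)=1+\xi_1(Q)/N$. Hence $y(jQ)=\mathcal P(h)^j\mathbf 1$.

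By (12) and (13), $\xi_1(t)$ is a polynomial in $h$ of degree at most $t$. Its coefficient $\eta_t$ of $h^t$ satisfies

$$\eta_1=-\frac{[A(0)D\mathbf 1]_1}{s_1(1)},\qquad\eta_{t+1}=-\frac{[A(t)DA(t-1)]_{11}}{s_1(t+1)}\eta_t.$$

Each numerator is at least $\alpha/N^2$. By Chebyshev's theorem, a monic polynomial of degree $Q$ has maximum modulus at least $2(\ell/4)^Q$ on an interval of length $\ell$. Therefore

$$\max_{L/2\le h\le L}|\mathcal P(h)|\ge\frac2N\prod_{t=1}^Q\frac{\alpha L}{8N^2s_1(t)}.$$

Lemma 5.1 gives $s_1(t)\lesssim1/M$ for $K\le t<Q$. For large $c_0$, the corresponding factors are at least $2$. The other $K$ factors are at least $\alpha L/(8N^3)$. So the maximum exceeds $1$ when $Q$ is large. ∎

*C. Different graphs in the two rounds*

Let $N\ge10$, $P=8K$ and $k_*=4K$. Congruences below are modulo $P$. Name the agents other than $1$ and $2$ as $a_1,\dots,a_m$ and $b_1,\dots,b_{m'}$, where $m=\lfloor N/2\rfloor-1$ and $m'=\lceil N/2\rceil-1$. Let $G_0(k)$ consist of:

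- the ladders on $(a_1,\dots,a_m)$ and $(b_1,\dots,b_{m'})$;
- at multiples of $B$, the *bridges* $b_{m'}\to a_1$, $a_m\to b_1$, $a_m\to1$ and $a_m\to2$;
- the edge $1\to a_1$;
- the edge $2\to a_1$, replaced by $2\to b_1$ when $k\equiv k_*$.

The second-round graph $G'(k)$ is $G_0(k)$, with the edge $a_1\to1$ added when $k\equiv k_*-1$. For the first round we use one of two choices.

**(I)** $G(k)$ is the ladder on $(b_1,\dots,b_{m'},a_1,\dots,a_m,1,2)$. Put $\Lambda=M$.

**(II)** $G(k)$ is $G_0(k)$, with $1\to2$ added when $k\equiv k_*$, and with $a_1\to b_1$ added when $k\not\equiv k_*-1,k_*$. Put $\Lambda=T^2$.

All these graphs are strongly connected at multiples of $B$. In (II), $G(k)$ and $G'(k)$ differ in exactly one edge.

The mechanism is as follows. The second-round ladders hold tracker masses of opposite signs, which leak into each other only at a rate of about $1/T$. Once per period, agent $1$ receives part of the positive mass without any accompanying weight. Its next step moves $x_2$ down by about $\alpha\Lambda$ times that mass. Half of the resulting negative gradient increment goes to the $b$-ladder, while the compensating positive increments go to the $a$-ladder. The imbalance grows once $\alpha h\Lambda$ outweighs $1/T$.

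**Lemma 5.3:** In both (I) and (II), the following hold for $k\ge0$.

(i) All weights are $\gtrsim1/\Lambda$, and $s_{a_j}(k),s_{b_j}(k)\gtrsim(j!)^{-B}T/\Lambda$.

(ii) $|\Phi(k+K,k)q|_1\le M^{-2}|q|_1$ for centered $q\in\mathbb R^N$.

(iii) If $k\equiv k_*$, then $A_{21}(k)\ge1/N$ and $s_2(k+1)\lesssim1/\Lambda$.

**Proof:** See the Appendix.

Let $\pi_a,\pi_b\in\mathbb R^N$ be the stationary vectors of the two isolated ladders, extended by zero.

**Lemma 5.4:** Take $o=2$ and $y^0=\pi_a-\pi_b$. There is an absolute constant $c_1\ge1$ such that, in both (I) and (II), $|y(jP)|_1$ grows exponentially whenever

$$N^{c_1B}/T\le\alpha h\Lambda\le N^{-c_1B}. \tag{14}$$

**Proof:** See the Appendix.

**Proof of Theorem 4.2:** Let $c\ge c_0+2c_1$. Part (c) is Lemma 5.2. Note that (14) forces $T\ge N^{2B}$, and hence $N\ge10$.

For (a), use Lemma 5.2 if $\alpha LM\ge N^{c_0B}$. Otherwise use (I) with $h=N^{-(c_0+c_1)B}L$, which satisfies (14).

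For (b), suppose first that $T<N^{2c_1B}$. Then $\alpha LM\ge N^{cB}/T\ge N^{c_0B}$, and Lemma 5.2 applies. Otherwise use (II) with $h=\min\{L,N^{-c_1B}/(\alpha T^2)\}$, which satisfies (14). ∎

## VI. CONCLUSIONS AND FUTURE WORK

Under Assumptions 2.1–2.4, the worst-case threshold for constant step-sizes in (2) is $1/(LMT)$. It rises to $1/(LM)$ when the two rounds share their graph. Both statements are sharp up to $N^{O(B)}$, which is polynomial in $N$ for fixed $B$. We have not optimized this factor, so the separation is asymptotic in $N$. The lower bounds concern this algorithm, with step-sizes chosen before the network, and particular networks may allow much larger steps.

When the rounds differ in at most one edge, our bounds agree in the exponent $3/2$ but leave a factor $2^{NB}N^{O(B)}$. Closing this gap is open. So is the out-of-phase case $G'(k)=G(k+1)$.

## APPENDIX

**Proof of Lemma 3.3:** The vectors $q_1,\dots,q_N$ span a space of dimension at most $N$. Working in an orthonormal basis of that space reduces the lemma to $n=1$, at the cost of a factor $N$. We use the notation of (3).

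Put $H=(2N+2)B$ and $\mathcal D=W(k)-W(k+H)$. Choose a window inside $[k+2NB,k+H)$, and let $\underline s$ be the smallest weight during it. Lemma 3.2 gives $\underline s\,\mathcal D\gtrsim W(k)/M$.

For $l$ in this window and $A_{ij}(l)>0$, the one-step case of (3) gives $|r_j(l)-r_i(l+1)|\le\sqrt{N\mathcal D/\underline s}$. This includes $i=j$. Since the union graph is strongly connected, any two ratios at the start of the window differ by at most $2NB\sqrt{N\mathcal D/\underline s}$. Their weighted mean is zero, so

$$|q(k+H)|_\infty^2\lesssim\mathcal D/\underline s\lesssim M\mathcal D^2/W(k).$$

Write $X_j=|q(k+jH)|_2$ and $\omega_j=|q(k+jH)|_\infty$. Applying this estimate to every block yields

$$\omega_{j+1}\le\Theta(X_j-X_{j+1}),\qquad\Theta\asymp\sqrt M. \tag{15}$$

By Lemma 3.1 we may also assume that all weights are at least $\Theta^{-2}$. Then $\omega_0\le\Theta X_0$, and summing (15) gives $j\omega_j\le\Theta X_0$. This proves the bound on $\chi_{2\infty}$.

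Next put $Z_j=X_j/(\Theta|q(k)|_1)\le1$. Since $X_j^2\le\omega_j|q(k)|_1$, inequality (15) gives $Z_{j+1}(1+Z_{j+1})\le Z_j$. Hence $1/Z_{j+1}\ge1/Z_j+1/2$ as long as $Z_{j+1}>0$, and so $Z_j\le2/(j+2)$. This bounds $\chi_{12}$. Composing the two bounds over the two halves of an interval completes (4).

By Lemma 3.1(ii), any two columns of $\Phi(k+NB,k)$ are both at least $\varepsilon_{\lfloor N/2\rfloor+1}\gtrsim1/T$ in some common row. This product therefore contracts centered vectors in $|\cdot|_1$ by $1-\varepsilon_{\lfloor N/2\rfloor+1}$. As $\ln M\le N^2B$, there is an integer $\tau\lesssim T$ such that any $\tau$ steps contract them by $e^{-2}/M$.

Take $\rho=e^{-1/\tau}$. Because $|q|_\infty\lesssim M|q|_1$, all four kernels are $\lesssim e^{-2d/\tau}$ for $d\ge\tau$. These terms contribute $\lesssim T\le\sqrt M$ to each gain. For $d<\tau$, use $\rho^{-d}\le e$, $\chi_{11}(d)\le1$, the bounds (4), and $\ln\tau\lesssim1$. This proves (5). ∎

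**Proof of Lemma 5.3:** In any four consecutive steps, every agent can reach $b_1$. In (II), it reaches $a_1$ or $b_1$ in the first step, and the edge $a_1\to b_1$ is present in one of the next three. Thus row $b_1$ of $\Phi(k+4,k)$ has entries at least $N^{-4}$. Since $(1-N^{-4})^{K/4}\le M^{-2}$, this proves (ii). It also gives $s_{b_1}(k)\gtrsim1$.

For (i), follow the path $b_1,\dots,b_{m'},a_1,\dots,a_m$ and on to agents $1$ and $2$, advancing once per window. For $j\ge3$, moving to position $j$ of a ladder and waiting there until the window ends retains a share $j^{-B}$. Each of the boundedly many other moves retains at least $N^{-B}$. All weights start at $1$, and within a window they fall by a factor of at most $N^B$.

Induction over windows now shows that in (I), position $j$ has weight $\gtrsim(j!)^{-B}$. This implies (i), because $(m'+j)!/j!\le N!/m!$ for $j\le m$. In (II) it gives $s_{b_j}\gtrsim(j!)^{-B}$, $s_{a_j}\gtrsim(j!)^{-B}/T$ and $s_1,s_2\gtrsim T^{-2}$, as required.

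The edge $1\to2$ needed in (iii) is present by construction. In (I), the weight bound is Lemma 5.1. In (II), we argue in four stages.

1. From time $K$, Lemma 5.1 gives $s_{b_{m'}}\lesssim1/T$.
2. The weight outside the $b$-ladder loses a share of at least $N^{-4}$ every four steps, and is fed only by $b_{m'}$. It is thus $\lesssim1/T$ from time $2K$.
3. Lemma 5.1 then gives $s_{a_m}\lesssim T^{-2}$ from time $3K$.
4. Agents $1$ and $2$ lose at least a third of their joint weight at each step, and are fed only by $a_m$. Their weight is thus $\lesssim T^{-2}$ from time $4K=k_*$. ∎

**Proof of Lemma 5.4:** Put $\delta=\alpha h\Lambda\ge1/T$, $\sigma_0=\delta^2+1/T$ and $u=\pi_a-\pi_b$. Fix a period and measure time from its start. By (12) and (13), the state $(y,q)$ at its end is a linear function $\mathcal M$ of the state at its start. We use the norm

$$\|(y,q)\|=|y|_1+16Ph|q|_\infty$$

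and identify $y$ with $(y,0)$. The map $\mathcal M$ may depend on the period through the weights. No implied constant below depends on the period or on $c_1$.

Let $\beta$ be the sum of the entries of $y$ outside the $b$-ladder, and let $\beta'$ be the sum of all its entries. The projection

$$\Pi(y,q)=\beta\pi_a+(\beta'-\beta)\pi_b=\beta u+\beta'\pi_b$$

has norm $1$.

*Step 1: second-round products.* Let $\tilde\Phi$ be the product for $G'$ with the bridges deleted. During $[6K,P)$, agents $1$ and $2$ pass half their mass to $a_1$ at each step, and both ladders mix. Hence $\tilde\Phi(P,6K)=\Pi+O^*(1/M)$.

Deleting the bridges changes only the columns $a_m$ and $b_{m'}$. By telescoping, the two evolutions of a probability vector differ by at most twice the mass at these two agents, summed over time along either evolution. Lemma 5.1 bounds this mass by $O^*(1/T)$ from time $K$ on. If the starting vector is $\pi_a$, $\pi_b$ or $\mathbf e_2$, the bound holds at all times. Consequently,

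$$(I-\Pi)\Phi'(P,0)=O^*(1/T), \tag{16}$$

$$\Phi'(P,k)\mathbf e_2=O^*(1/T)+\begin{cases}(\pi_a+\pi_b)/2,&k=k_*,\\ \pi_a,&k_*<k\le6K.\end{cases} \tag{17}$$

For $\pi\in\{\pi_a,\pi_b\}$ and $\tilde y(k)=\tilde\Phi(k,0)\pi$, we likewise have

$$\Phi'(k,0)\pi=\tilde y(k)+O^*(1/T)\quad(k\le P),\qquad\tilde y(P)=\pi+O^*(1/T). \tag{18}$$

By Lemma 5.1, the entries of $\tilde y(k)$ at $a_j$ and $b_j$ are $\lesssim(j!)^{-B}$. The entry at agent $2$ is zero. The entry at agent $1$ is zero unless $\pi=\pi_a$ and $k\ge k_*$. In that case $\tilde y_1(k_*)\ge1/(3N)$ and $\tilde y_1(k)\le2^{k_*-k}$.

*Step 2: arbitrary states.* Start from a state of norm $1$, and let $Y=\max_{t\le P}|y(t)|_1$. By (12) and Lemma 5.3(i), $|\xi_i(t)|\le h|q(0)|_\infty+O^*(\delta)Y$. Then (13) gives

$$|y(t)-\Phi'(t,0)y(0)|_1\le2Ph|q(0)|_\infty+O^*(\delta)Y\le\tfrac18+O^*(\delta)Y. \tag{19}$$

For large $c_1$ it follows that $Y\le2$. By (7) and Lemma 5.3(i)–(ii), $16Ph|q(P)|_\infty\lesssim1/M+\delta\lesssim\delta$. Together with (16) and $\|I-\Pi\|\le2$, this yields, for large $c_1$,

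$$\|\mathcal M\|\le2,\qquad\|(I-\Pi)\mathcal M\|\le\tfrac12. \tag{20}$$

*Step 3: the states $\pi_a$ and $\pi_b$.* Here $q(0)=0$, so (18) and (19) give $y(k)=\tilde y(k)+O^*(\delta)$. The error term contributes $O^*(\delta^2)$ to (12). Since $\Phi(t,k)_{ij}/s_i(t)\le1/s_j(k)$, Lemma 5.3(i) shows that the ladder entries of $\tilde y$ contribute $O^*(\delta/T)$. Hence

$$\xi_i(t)=-\frac{\alpha h}{s_i(t)}\sum_{k<t}\Phi(t,k)_{i1}\tilde y_1(k)+O^*(\sigma_0). \tag{21}$$

The sum vanishes if $\pi=\pi_b$ or $t\le k_*$. For $t\ge6K$ the whole right side is $O^*(\sigma_0)$. Indeed, $\tilde y_1(k)\le1/M$ for $k\ge5K$, while for $k<5K$, Lemma 5.3(ii) gives $\Phi(t,k)_{i1}\le s_i(t)/N+2M^{-2}\lesssim s_i(t)$. In particular,

$$h|q(P)|_\infty\le2\max_i|\xi_i(P)|\lesssim\sigma_0.$$

With (13) and (18), this shows that $\|\mathcal M\pi_b-\pi_b\|\lesssim\sigma_0$.

For $\pi=\pi_a$, equation (21) and Lemma 5.3(iii) give

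$$\xi_2(k_*+1)=-2\gamma+O^*(\sigma_0),\qquad\gamma=\frac{\alpha hA_{21}(k_*)\tilde y_1(k_*)}{2s_2(k_*+1)}\asymp\delta.$$

In (13), the increment at $k_*$ is therefore $-2\gamma+O^*(\sigma_0)$. The increments with $k_*<k<6K$ are each $O^*(\delta)$, and they telescope to $2\gamma+O^*(\sigma_0)$. All others are $O^*(\sigma_0)$. By (17),

$$y(P)=\pi_a-\gamma(\pi_a+\pi_b)+2\gamma\pi_a+O^*(\sigma_0)=\pi_a+\gamma u+O^*(\sigma_0).$$

So there is $\sigma\asymp\sigma_0$, the same for all periods, with

$$\|\mathcal Mu-(1+\gamma)u\|\le\sigma,\qquad\|\mathcal M\pi_b-\pi_b\|\le\sigma. \tag{22}$$

For large $c_1$, condition (14) gives $\gamma\ge36\sigma$ in every period.

*Step 4: an invariant cone.* Write a state as $\beta u+\beta'\pi_b+w$ with $\Pi w=0$, and suppose that

$$|\beta'|\le\beta,\qquad\|w\|\le8\sigma\beta. \tag{23}$$

By (20) and (22), one period later

$$\beta_{\rm new}\ge(1+\gamma-18\sigma)\beta\ge(1+18\sigma)\beta,$$

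$$|\beta'_{\rm new}|\le(1+18\sigma)\beta,\qquad\|w_{\rm new}\|\le4\sigma\beta+\tfrac12\|w\|\le8\sigma\beta.$$

Thus (23) persists. The initial state $u$ satisfies it with $\beta=1$, so $|y(jP)|_1\ge(1+18\sigma)^j$. ∎
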